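\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\dGCV}{\mathrm{dGCV}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}_{\varepsilon}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}

\begin{document}

\begin{center}
{\LARGE\bf Partition Selection for Divide-and-Conquer Kernel Ridge Regression and its Gain over the Whole-Data Fit\par}
\vskip 6mm
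Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Divide-and-conquer kernel ridge regression (d-KRR) is usually judged by how closely it matches the fit to the whole data. We treat the partition as a tuning parameter and ask whether d-KRR can do better than that fit, and by how much. We consider periodic Sobolev kernels of order $\nu$, a uniform random design and a smooth regression function. In one dimension, dealing the sorted observations to the subsets in turn and using no penalty gives a strictly smaller asymptotic risk than the optimally tuned whole-data fit. The risk ratio is $0.669$ for cubic splines and tends to $1/2$ as $\nu\to\infty$. We prove a converse that covers all partitions, nonnegative penalties and convex weights. It shows that the limit $1/2$ cannot be improved, and that our scheme has exactly the best constant for the Laplace kernel. In dimension $p$ the best limiting gain lies between $2^p$ times the lattice packing density and $2^p$. In one dimension, minimizing the distributed generalized cross-validation score jointly over the penalty and the number of subsets attains the gain, and a negative penalty improves even the rate of convergence.
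\end{abstract}

\section{Introduction}\label{sec:intro}

When a data set is too large for a kernel method to be fitted in one piece, a standard remedy is to fit it on subsets and average the results. The theory of this remedy regards the whole-data fit as an oracle, and asks how finely the data can be divided before the average falls behind it \citep{ZDW15,LGZ17,SC17,LSC18}. This paper is about whether the average can get ahead.

Consider independent observations from the model
\begin{equation}\label{model}
y_i=f_0(x_i)+\varepsilon_i,\qquad i=1,\dots,N,
\end{equation}
and let $\HH$ be a Hilbert space with reproducing kernel $K$. Given disjoint subsets $S_1,\dots,S_m$ of the sample, the d-KRR estimator is
\begin{equation}\label{ave}
\bar f=\frac1m\sum_{k=1}^m\widehat f_k,\qquad
\widehat f_k=\arg\min_{f\in\HH}\Big[\frac1{|S_k|}\sum_{i\in S_k}\{y_i-f(x_i)\}^2+\lambda\|f\|_\HH^2\Big].
\end{equation}
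\citet{XSC19} introduced a distributed generalized cross-validation score (dGCV) for choosing $\lambda$. They also profiled the score over $\lambda$, and suggested lowering $m$ until the profile levels off. In their simulations, which use random partitions, the loss stays at about its whole-data value up to a breaking point. There the selected penalty falls and the loss begins to rise.

The dGCV score is defined for every partition, however, so it can be minimized over the partition too. Is the trivial partition $m=1$ then the best choice? If it is not, how much can a partition gain? We study this for periodic kernels and a uniform design, as in the main simulations of \citet{XSC19}, with a regression function twice as smooth as the order of the kernel. There are four results.

First, we find the exact asymptotic risk when the subsets are approximate translates of a lattice (Theorem~\ref{thm1}). In one dimension, the best such fit has $\lambda=0$ and strictly beats the best whole-data fit, for every kernel order. For cubic splines the gain is worth $57\%$ more data. Second, we bound the gain of every partition (Theorem~\ref{thm2}). The bound is attained for the Laplace kernel. In one dimension it is also attained in the limit of high order, where the best partition halves the risk. Third, dGCV finds the gain (Theorem~\ref{thm3}): its profile has a dip between the plateau and the breakdown. Fourth, the limit on the gain depends on the sign of the penalty, and a negative $\lambda$ gains a power of $N$ (Theorem~\ref{thm4}).

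The closest earlier work is \citet{SC17}. They analyzed interleaved subsets of an equispaced design through circulant matrices, and formula \eqref{filter} below is in substance their calculation. They concluded that splitting can replace the penalty without loss in rate. They did not compare constants or partitions. Exact comparisons are available for random subsets in high-dimensional linear models, and they show no gain: the efficiency in \citet{DS20} is at most one, and the best subsample ensemble in \citet{PD23} ties with the best ridge fit. Splitting is known to improve on some estimators that have no tuned penalty, namely isotonic regression \citep{BDS19} and minimum-norm interpolation \citep{MRRK22}. Our benchmark is the optimally tuned fit with the same kernel. We know of no earlier result on its best constant-factor improvement over all partitions.

Section~\ref{sec:krr} fixes the setting and Section~\ref{sec:part} describes the partitions. Section~\ref{sec:thry} states the results, Section~\ref{sec:ex} evaluates the constants, and Section~\ref{sec:disc} lists what remains open. The Appendix contains the proofs.

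\section{Kernel Ridge Regression on the Torus}\label{sec:krr}

The covariates are uniform on $\TT^p=\RR^p/\ZZ^p$. The errors are $N(0,\sigma^2)$ with $\sigma>0$, independent of the covariates. Normality is used only in Theorem~\ref{thm3}. With $e_j(x)=\exp(2\pi\mathrm{i}\,j^Tx)$, write
\[
K(x,z)=\sum_{j\in\ZZ^p}\mu_je_j(x-z),\quad \mu_j=\mu_{-j}>0,\qquad f_0=\sum_{j\in\ZZ^p}\theta_je_j .
\]
The eigenvalues will satisfy $\mu_j\sim|j|^{-2\nu}$ with $\nu>p/2$. Here $|\cdot|$ is any norm on $\RR^p$, and is the absolute value when $p=1$. Multiplying $K$ by a constant only rescales $\lambda$, so periodic spline and Mat\'ern kernels are included. Let $V_0$ be the volume of the unit ball of $|\cdot|$, and put
\[
a=2\nu,\qquad \alpha=\frac pa,\qquad \beta=\frac{4\nu}{4\nu+p},\qquad
V=\int_{\RR^p}\frac{dw}{(1+|w|^a)^2}=V_0\,\frac{\pi\alpha(1-\alpha)}{\sin\pi\alpha}.
\]

Let $\bK_{kk}$ be the kernel matrix of $S_k$ and $\mathbf y_k$ its response vector. The coefficients of $\widehat f_k$ on the functions $K(x_i,\cdot)$ are $(\bK_{kk}+|S_k|\lambda\bI)^{-1}\mathbf y_k$. This formula defines the fit also for $\lambda=0$, where it interpolates, and for negative $\lambda$ when the inverse exists. Put $\bA_{kk}=\bK_{kk}(\bK_{kk}+|S_k|\lambda\bI)^{-1}$, and let $\bar\bA$ be the averaged hat matrix, which maps $(y_i)$ to $(\bar f(x_i))$.

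A partition may depend on the covariates and may leave some observations unused. The loss is always measured on all $N$ covariates. With $\|u\|_N^2=N^{-1}\sum_i|u(x_i)|^2$, the loss and the conditional risk are
\begin{equation}\label{risk}
\bar L=\|\bar f-f_0\|_N^2,\qquad
\bar R=\EE\bar L=\|\EE\bar f-f_0\|_N^2+\frac{\sigma^2}N\tr(\bar\bA^T\bar\bA).
\end{equation}
The benchmark $R_N^*$ is the infimum over $\lambda\ge0$ of the risk of the whole-data fit.

\section{Partition Selection}\label{sec:part}

\subsection{Lattice Partitions}\label{sec:lat}

Fix a lattice $\Gamma\subset\RR^p$ of covolume one. Sublattices $\Gamma_N\subset\ZZ^p$ of index $n\to\infty$ have \emph{shape} $\Gamma$ if bases of $n^{-1/p}\Gamma_N$ converge to a basis of $\Gamma$. Rounding a dilated basis of $\Gamma$ produces such sublattices, with $n$ asymptotic to any prescribed diverging sequence. The grid
$\mathcal G_N=\{x\in\TT^p:e_q(x)=1\text{ for all }q\in\Gamma_N\}$
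has $n$ points.

Call a partition into $m$ subsets of size $n$ \emph{$\delta$-regular} if there is a random pair $(k,z)$ with the following properties. The index $k$ is uniform on $\{1,\dots,m\}$, the shift $z$ is uniform on $\TT^p$, and the covariates in $S_k$ can be matched one-to-one with the points of $z+\mathcal G_N$ at distances at most $\delta$. Two constructions have this property.

\medskip\noindent{\bf Round-robin partitions ($p=1$):}
Given $m$, let $n=\lfloor N/m\rfloor$. Sort the first $mn$ covariates and put the $i$th smallest in the subset $k\equiv i\pmod m$. Here $\Gamma=\ZZ$ and $\Gamma_N=n\ZZ$. By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound, with probability tending to one every order statistic is within $2(\log N/N)^{1/2}$ of $i/(mn)$, for all $m$ at once. Taking $k=\lceil m(nz-\lfloor nz\rfloor)\rceil$ shows that all these partitions are then $\delta$-regular with $\delta=3(\log N/N)^{1/2}$.

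\medskip\noindent{\bf Stratified partitions (any $p$, $n\le N^{1/2}$):}
Cut a fundamental parallelepiped of $\mathcal G_N$, of diameter $O(n^{-1/p})$, into $\lceil\log N\rceil^p$ similar cells. Their translates by $\mathcal G_N$ tile the torus. By Chernoff's bound, with probability tending to one every tile holds at least $l=\{1-o(1)\}N/(n\lceil\log N\rceil^p)$ covariates. For each cell form $l$ subsets, each taking one observation from every translate of that cell. Then $mn/N\to1$, and the partition is $\delta$-regular with $\delta=O(n^{-1/p}/\log N)$.

\subsection{Ridge Penalty versus Aliasing Penalty}\label{sec:alias}

A grid cannot distinguish frequencies that differ by an element of $\Gamma_N$. Averaging the noiseless fit over all translates of the grid multiplies the coefficient $\theta_j$ by
\begin{equation}\label{filter}
g_j=\frac{\mu_j}{\lambda+D_j},\qquad D_j=\sum_{q\in\Gamma_N}\mu_{j+q}.
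\end{equation}
For $\lambda=0$ this is the frequency response of cardinal interpolation \citep{S73}, and averaging over shifts is a familiar device in that theory \citep{BU99}.

The whole-data fit corresponds to the multiplier $\mu_j/(\mu_j+\lambda)$. Thus splitting adds a penalty $D_j-\mu_j$ that depends on the frequency. The bias of a smooth function is governed by the total penalty at low frequencies, which is asymptotically
\begin{equation}\label{kappa}
\kappa=\lambda+Zn^{-1/\alpha},\qquad Z=\sum_{q\in\Gamma\setminus\{0\}}|q|^{-a}.
\end{equation}
In one dimension the limiting added penalty is smallest at frequency zero. At equal bias, the split fit therefore removes more noise. To measure the effect, define for $t\ge0$
\begin{equation}\label{eff}
g(w;t)=\frac{|w|^{-a}}{t+\sum_{q\in\Gamma}|w+q|^{-a}},\qquad
E(t)=\frac{V}{(t+Z)^\alpha\int_{\RR^p}g(w;t)^2\,dw},
\end{equation}
and let $E(\infty)=1$. The parameter $t$ stands for $\lambda n^{1/\alpha}$.

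\subsection{Joint Minimization of dGCV}\label{sec:dgcv}

With unit weights, the score of \citet{XSC19} is
\[
\dGCV(m,\lambda)=\frac{N^{-1}\sum_{i=1}^N\{y_i-\bar f(x_i)\}^2}{\{1-(Nm)^{-1}\sum_{k=1}^m\tr\bA_{kk}\}^2}.
\]
For $p=1$ and round-robin partitions, let $(\widehat m,\widehat\lambda)$ minimize it over
\[
\mathcal C_N=\big\{(m,\lambda):\ 1\le m\le N,\quad \lambda\in\{0,\tfrac1N,\tfrac2N,\dots,1\},\quad \log N\le\kappa^{-\alpha}\le N^{2/5}\big\}.
\]
The quantity $\kappa^{-\alpha}$ has the order of the degrees of freedom. The set $\mathcal C_N$ does not involve $f_0$ or $\sigma$, and it contains whole-data fits with an asymptotically optimal penalty.

\section{Asymptotic Properties}\label{sec:thry}

\subsection{Efficiency of Lattice Partitions}

We use the following conditions.
\begin{description}
\item[{[A1]}] $\mu_j|j|^{a}\to1$ as $|j|\to\infty$, where $a=2\nu>p$;
\item[{[A2]}] $0<B^2=\sum_j|\theta_j|^2/\mu_j^2<\infty$;
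\item[{[A3]}] $\Gamma_N$ has shape $\Gamma$, $mn/N\to1$, $\kappa\to0$ and $\kappa^{-\alpha}\le N^{2/5}$. With probability tending to one the partition is $\delta$-regular, where $\delta=o(\kappa^{1/a})$.
\end{description}
Condition A2 says that $f_0$ has $2\nu$ square-integrable derivatives. It is the classical condition under which the whole-data fit reaches its fastest rate. The requirement on $\delta$ in A3 holds for both constructions of Section~\ref{sec:lat}. Define
\[
\rho_N(\kappa,E)=B^2\kappa^2+\frac{\sigma^2V}{EN}\kappa^{-\alpha},\qquad r_N=\min_{\kappa>0}\rho_N(\kappa,1).
\]
Then $r_N\asymp N^{-\beta}$ and $\min_\kappa\rho_N(\kappa,E)=E^{-\beta}r_N$, with a minimizer of order $N^{-\beta/2}$.

\begin{lemma}\label{lem1}
Under A1--A2, $R_N^*=\{1+o_\Pb(1)\}r_N$.
\end{lemma}

This type of expansion is classical \citep{W75,RR81}, and \citet{LZL23} prove the saturation of the rate for general kernels. The Appendix includes a short proof for our setting. The first theorem says that a lattice partition acts like a whole-data fit with penalty $\kappa$ and $E(t)N$ observations.

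\begin{theorem}\label{thm1}
Under A1--A3, if $\lambda\ge0$ and $\lambda n^{1/\alpha}\to t\in[0,\infty]$, then
\[
\bar R=\{1+o_\Pb(1)\}\,\rho_N(\kappa,E(t)).
\]
In particular, let $\kappa^*$ minimize $\rho_N(\cdot,E(0))$, and let $n^*=(Z/\kappa^*)^\alpha\asymp N^{p/(4\nu+p)}$. With $\lambda=0$ and $n\sim n^*$,
\[
\bar R/R_N^*\xrightarrow{\Pb}E(0)^{-\beta}.
\]
\end{theorem}

The next lemma describes the efficiency. Let $\mathrm{dens}(\Gamma)$ be the density of the packing by the largest non-overlapping equal $|\cdot|$-balls centered on $\Gamma$.

\begin{lemma}\label{lem2}
(a) $E$ is continuous on $[0,\infty]$, and $E(0)\ge VZ^{-\alpha}$. For fixed $p$ and $\Gamma$,
\[
\liminf_{\nu\to\infty}E(0)\ge2^p\,\mathrm{dens}(\Gamma).
\]
(b) If $p=1$, then $E$ is strictly decreasing on $[0,\infty]$ for every $\nu>1/2$. In particular $E(0)>1$.
\end{lemma}

Both results are proved in the Appendix. In one dimension, therefore, it is asymptotically best to let the partition do all the regularizing. The resulting fit is also cheap: its local solves take $O(mn^3)=O(N^{1+2/(4\nu+1)})$ operations.

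\subsection{A Limit on the Gain of Any Partition}\label{sec:conv}

We now allow every estimator of the form
\begin{equation}\label{general}
\bar f=\sum_{k=1}^m\omega_k\widehat f_k,\qquad \omega_k\ge0,\quad\sum_k\omega_k=1,
\end{equation}
where $\widehat f_k$ is fitted on a nonempty subset $S_k$ with its own penalty $\lambda_k\ge0$. The subsets may have any sizes and may overlap.

A partition built with knowledge of where $f_0$ is flat could imitate a variable bandwidth. To exclude such knowledge, let $\bar R^{\rm av}$ be the risk \eqref{risk} averaged over the translates $f_0(\cdot-z)$, $z\in\TT^p$. The proofs of Lemma~\ref{lem1} and Theorem~\ref{thm1} are uniform over translates, so both hold for $\bar R^{\rm av}$ as well.

The converse rests on a finite-sample inequality. Let $\gamma_j$ be the $j$th Fourier coefficient of the estimator \eqref{general} when the responses are $e_j(x_i)$. It lies in $(0,1]$ and measures how much of frequency $j$ passes through.

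\begin{lemma}\label{lem3}
Let the covariates be any distinct points, let $\WW\subset\ZZ^p$ be finite, and let $j\in\WW$. Put $\tau=\min_{l\in\WW}\mu_l$, and let $\tilde\mu_l=\tau$ for $l\in\WW$ and $\tilde\mu_l=\mu_l$ otherwise. Suppose that $M_*\ge1$ and that $|\WW|^{-1}\sum_{w\in\WW}\tilde\mu_{w+q}\le M_*\mu_{j+q}$ for all $q\in\ZZ^p$. Then every estimator \eqref{general} satisfies
\[
\frac1{|\WW|}\sum_{w\in\WW}\gamma_w\ \ge\ \frac{\gamma_j}{\gamma_j+M_*\mu_j(1-\gamma_j)/\tau}.
\]
\end{lemma}

In words, an estimator with little bias at one frequency must pass a whole band of frequencies, and with it the noise in that band. The band turns out to be about half as wide as that of the whole-data fit with the same bias. This resembles the classical fact that a cubature rule of degree $2r$ needs enough nodes to determine all polynomials of degree $r$ \citep{St71}. Define
\begin{equation}\label{Ebar}
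M=\sup_{q\in\RR^p}\frac{|q|^a}{V_0}\int_{|w|\le1}\frac{dw}{\max(1,|q+w|)^{a}},\qquad
\bar E=\frac{V}{V_0}\cdot\frac{4M^\alpha}{\alpha^\alpha(2-\alpha)^{2-\alpha}}.
\end{equation}

\begin{theorem}\label{thm2}
Assume A1--A2, and take infima over all estimators \eqref{general} for the given covariates.

(a) We have $\inf\bar R^{\rm av}/R_N^*\ge\bar E^{-\beta}-o_\Pb(1)$. Moreover $\bar E\le2^{p+2}$ and $\limsup_{\nu\to\infty}\bar E\le2^p$.

(b) For $p=1$ and the periodic Laplace kernel $\mu_j=(\phi^2+j^2)^{-1}$, $\phi>0$,
\[
\inf\bar R^{\rm av}/R_N^*\xrightarrow{\Pb}\big(3\sqrt3/4\big)^{-4/5}.
\]
This limit is attained by the round-robin partition with $\lambda=0$ and $n\sim n^*$.
\end{theorem}

See the Appendix for the proofs. If $p=1$, or if $|\cdot|$ is the maximum norm, then $\mathrm{dens}(\ZZ^p)=1$. In these cases Theorems~\ref{thm1} and~\ref{thm2} match as $\nu\to\infty$, and the best risk ratio over all partitions tends to exactly $2^{-p}$.

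\subsection{The Minimizer of dGCV}

\begin{theorem}\label{thm3}
Let $p=1$ and assume A1--A2. Uniformly over $\mathcal C_N$,
\begin{equation}\label{profile}
\dGCV(m,\lambda)-\frac1N\beps^T\beps=\{1+o_\Pb(1)\}\,\rho_N\big(\kappa,E(\lambda n^{a})\big).
\end{equation}
The joint minimizer satisfies
\[
\frac{\bar L(\widehat m,\widehat\lambda)}{R_N^*}\xrightarrow{\Pb}E(0)^{-\beta}<1,\qquad
\frac{\widehat m}{N/n^*}\xrightarrow{\Pb}1,\qquad \widehat\lambda=o_\Pb(N^{-\beta/2}).
\]
\end{theorem}

The proof, in the Appendix, applies the decomposition of the score in \citet{XSC19} to all candidates at once.

\begin{remark}
Equation \eqref{profile} determines the shape of the profile $\min_\lambda\dGCV(m,\lambda)-\beps^T\beps/N$. If $n/n^*\to\infty$, any $\kappa$ of the optimal order forces $t\to\infty$, so the profile sits on a plateau of height $r_N$. At $n\sim n^*$ it dips to $E(0)^{-\beta}r_N$. If $n/n^*\to0$, it is of larger order than $r_N$. For round-robin partitions, lowering $m$ until the profile levels off thus passes the best fit. The selected penalty becomes negligible where the loss is smallest.
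\end{remark}

\subsection{Negative Penalties}

By Theorem~\ref{thm2}, no partition improves the rate $N^{-\beta}$ when the penalties are nonnegative. Formula \eqref{kappa} suggests using a negative $\lambda$ to cancel the aliasing penalty at low frequencies. \citet{KLS20} observed in linear regression that a negative ridge can offset implicit regularization. Here it changes the rate.

\begin{theorem}\label{thm4}
Let $p=1$, $\nu\ge2$ and $\mu_j=|j|^{-2\nu}$ for $j\ne0$. Suppose that $f_0\neq0$ and $\sum_j|j|^{4\nu+4}|\theta_j|^2<\infty$. Use the round-robin partition with $n\asymp N^{1/(4\nu+5)}$ and $\lambda=-2\zeta(2\nu)n^{-2\nu}$. Then all local fits exist with probability tending to one, and
\[
\bar R=O_\Pb\big(N^{-(4\nu+4)/(4\nu+5)}\big).
\]
\end{theorem}

The proof closes the Appendix. For cubic splines the rate is $N^{-12/13}$, while $R_N^*$ has order $N^{-8/9}$.

\section{Examples}\label{sec:ex}

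\subsection{Linear and Cubic Splines}

Let $p=1$, so that $Z=2\zeta(a)$. Write $\sinc w=\sin(\pi w)/(\pi w)$ and $F_a(w)=\sum_{q\in\ZZ}\sinc^a(w+q)$ for even $a$. Then $\int g(w;0)^2dw=\int_0^1F_{2a}/F_a^2$. Poisson summation for B-splines gives, with $c=\cos2\pi w$,
\[
F_2=1,\qquad F_4=\frac{2+c}3,\qquad F_8=\frac{272+297c+60c^2+c^3}{630}.
\]
For $\nu=1$ the integral is $2/3$, $V=\pi/2$ and $Z=\pi^2/3$. Hence $E(0)=3\sqrt3/4$.

For $\nu=2$, put $u=2+c$. Then $F_8/F_4^2=(u+54+69/u-90/u^2)/70$. The means of $u$, $1/u$ and $1/u^2$ are $2$, $3^{-1/2}$ and $2\cdot3^{-3/2}$, so the integral is $(56+3\sqrt3)/70$. With $V=3\sqrt2\pi/8$ and $Z=\pi^4/45$,
\[
E(0)=\frac{3\sqrt2}{8}\cdot\frac{70\cdot45^{1/4}}{56+3\sqrt3}=1.571\ldots
\]
For the converse with $\nu=2$, the function maximized in \eqref{Ebar} is at most $q^4(7/3-q)/2$ on $[0,2]$. Beyond $2$ it equals $\frac12\int_{-1}^1(1+w/q)^{-4}dw$, which decreases in $q$ by convexity. Hence $M\le2.84$ and $\bar E\le2.30$.

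\subsection{Multivariate Kernels}

For the Euclidean norm, $2^p\mathrm{dens}(\Gamma)$ equals $2\pi/\sqrt3$ for the hexagonal lattice and $2\pi^4/3$ for the lattice $E_8$. In every dimension some lattice has $2^p\mathrm{dens}(\Gamma)\ge2(p-1)$ \citep{B92}. The gain over the whole-data fit is therefore unbounded within the class of isotropic Mat\'ern kernels. The role of a densely packed frequency lattice is known from the interpolation of smooth random fields \citep{KAH05}. Table~\ref{tab} collects the constants.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
&\multicolumn{2}{c}{Efficiency}&\multicolumn{2}{c}{Risk relative to $R_N^*$}\\
Kernel&attained&upper bound&attained&lower bound\\
\hline
$p=1$, Laplace&$1.299$&$1.299$&$0.811$&$0.811$\\
$p=1$, cubic spline&$1.571$&$2.30$&$0.669$&$0.47$\\
$p=1$, $\nu\to\infty$&$2$&$2$&$1/2$&$1/2$\\
Maximum norm, $\nu\to\infty$&$2^p$&$2^p$&$2^{-p}$&$2^{-p}$\\
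Euclidean, $p=2$, $\nu\to\infty$&$\ge3.62$&$4$&$\le0.276$&$1/4$\\
Euclidean, $p=8$, $\nu\to\infty$&$\ge64.9$&$256$&$\le0.016$&$1/256$\\
\hline
\end{tabular}
\caption{Constants from Theorems~\ref{thm1} and~\ref{thm2}. The limit $N\to\infty$ is taken first.}\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

For smooth regression functions, the whole-data fit is not the best member of the d-KRR family with a given kernel. A systematic partition improves on it by an explicit factor, and in one dimension dGCV selects the right number of subsets without knowledge of $f_0$ or $\sigma$.

Several questions remain. We have identified the best constant over all partitions only for the Laplace kernel and in the high-order limits of Section~\ref{sec:conv}. For cubic splines the best efficiency lies between $1.57$ and $2.30$, and we do not know whether the round-robin partition is optimal. Theorem~\ref{thm2} covers random partitions, but it does not decide whether they gain at all. The constants rely on A2 and on the uniform design. Under a non-uniform design, a round-robin partition also changes the local bandwidth, so the comparison should depend on $f_0$. Finally, the comparisons are asymptotic, and we have not examined the sample sizes at which they become accurate.

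\begin{thebibliography}{99}\small
\bibitem[Ball(1992)]{B92} Ball, K. (1992). A lower bound for the optimal density of lattice packings. \emph{International Mathematics Research Notices}, 1992, 217--221.
\bibitem[Banerjee et al.(2019)]{BDS19} Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. \emph{Annals of Statistics}, 47, 720--757.
\bibitem[Blu and Unser(1999)]{BU99} Blu, T. and Unser, M. (1999). Quantitative Fourier analysis of approximation techniques: Part I. \emph{IEEE Transactions on Signal Processing}, 47, 2783--2795.
\bibitem[Dobriban and Sheng(2020)]{DS20} Dobriban, E. and Sheng, Y. (2020). WONDER: Weighted one-shot distributed ridge regression in high dimensions. \emph{Journal of Machine Learning Research}, 21.
\bibitem[Kobak et al.(2020)]{KLS20} Kobak, D., Lomond, J. and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. \emph{Journal of Machine Learning Research}, 21.
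\bibitem[K\"unsch et al.(2005)]{KAH05} K\"unsch, H. R., Agrell, E. and Hamprecht, F. A. (2005). Optimal lattices for sampling. \emph{IEEE Transactions on Information Theory}, 51, 634--647.
\bibitem[Li et al.(2023)]{LZL23} Li, Y., Zhang, H. and Lin, Q. (2023). On the saturation effect of kernel ridge regression. \emph{International Conference on Learning Representations}.
\bibitem[Lin et al.(2017)]{LGZ17} Lin, S.-B., Guo, X. and Zhou, D.-X. (2017). Distributed learning with regularized least squares. \emph{Journal of Machine Learning Research}, 18.
\bibitem[Liu et al.(2018)]{LSC18} Liu, M., Shang, Z. and Cheng, G. (2018). How many machines can we use in parallel computing for kernel ridge regression? arXiv:1805.09948.
\bibitem[M\"ucke et al.(2021)]{MRRK22} M\"ucke, N., Reiss, E., Rungenhagen, J. and Klein, M. (2021). Data splitting improves statistical performance in overparametrized regimes. arXiv:2110.10956.
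\bibitem[Patil and Du(2023)]{PD23} Patil, P. and Du, J.-H. (2023). Generalized equivalences between subsampling and ridge regularization. \emph{Advances in Neural Information Processing Systems}, 36.
\bibitem[Rice and Rosenblatt(1981)]{RR81} Rice, J. and Rosenblatt, M. (1981). Integrated mean squared error of a smoothing spline. \emph{Journal of Approximation Theory}, 33, 353--369.
\bibitem[Schoenberg(1973)]{S73} Schoenberg, I. J. (1973). \emph{Cardinal Spline Interpolation}. SIAM.
\bibitem[Shang and Cheng(2017)]{SC17} Shang, Z. and Cheng, G. (2017). Computational limits of a distributed algorithm for smoothing spline. \emph{Journal of Machine Learning Research}, 18. arXiv:1512.09226.
\bibitem[Stroud(1971)]{St71} Stroud, A. H. (1971). \emph{Approximate Calculation of Multiple Integrals}. Prentice-Hall.
\bibitem[Wahba(1975)]{W75} Wahba, G. (1975). Smoothing noisy data with spline functions. \emph{Numerische Mathematik}, 24, 383--393.
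\bibitem[Xu et al.(2019)]{XSC19} Xu, G., Shang, Z. and Cheng, G. (2019). Distributed generalized cross-validation for divide-and-conquer kernel ridge regression and its asymptotic optimality. \emph{Journal of Computational and Graphical Statistics}, 28. arXiv:1612.05907.
\bibitem[Zhang et al.(2015)]{ZDW15} Zhang, Y., Duchi, J. and Wainwright, M. (2015). Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. \emph{Journal of Machine Learning Research}, 16, 3299--3340.
\end{thebibliography}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Throughout, $N$ is large, and $C,c$ are positive constants that do not depend on $N$, $m$ or $\lambda$. Functions may be complex-valued. We write $\|\cdot\|_2$ for the norm of $L^2(\TT^p)$ and $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm. For $0<\kappa\le1$, let $\HH_\kappa$ be $\HH$ with the norm
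\[
\|u\|_\kappa^2=\|u\|_2^2+\kappa\|u\|_\HH^2=\sum_j|u_j|^2/s_j,\qquad s_j=\frac{\mu_j}{\mu_j+\kappa},
\]
where $u_j$ are the Fourier coefficients of $u$. By A1, $\mu_j\asymp(1+|j|)^{-a}$, $\sum_js_j\le C\kappa^{-\alpha}$, and $\sum_js_j^2\sim V\kappa^{-\alpha}$ as $\kappa\to0$. Let $\Sigma$ and $\widehat\Sigma$ be the operators on $\HH_\kappa$ that represent the forms $\|u\|_2^2$ and $\|u\|_N^2$. Both have trace $\sum_js_j$. Put $\Delta=\widehat\Sigma-\Sigma$.

\begin{lem}\label{lemA1}
Under A1, there is an event $\mathcal E_N$, of probability tending to one, on which $\|\Delta\|_{\rm HS}\le N^{-1/20}$ for all $\kappa$ with $\kappa^{-\alpha}\le N^{2/5}$.
\end{lem}
\begin{proof}
In the orthonormal basis $s_j^{1/2}e_j$,
\[
\|\Delta\|_{\rm HS}^2=\sum_{j\ne l}s_js_l\Big|\frac1N\sum_ie_{j-l}(x_i)\Big|^2 .
\]
This decreases in $\kappa$, and its mean is at most $C\kappa^{-2\alpha}/N$. Apply Markov's inequality at $\kappa^{-\alpha}=N^{2/5}$.
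\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem1}}]
Work on $\mathcal E_N$ with $\kappa=\lambda$, and suppose first that $\log N\le\lambda^{-\alpha}\le N^{2/5}$. By the normal equations, the bias function is $(I+\Delta)^{-1}u$ with $u=\sum_j(s_j-1)\theta_je_j$. Here $\|u\|_\lambda\le B\lambda$, and $\|u\|_2\sim B\lambda$ by dominated convergence. So the squared bias is $\{1+o(1)\}B^2\lambda^2$.

The hat matrix $\bA$ is symmetric. It has the same nonzero eigenvalues as
\[
(I+\Delta)^{-1}\widehat\Sigma=\Sigma+(I+\Delta)^{-1}\Delta(I-\Sigma).
\]
The last term is $o(1)$ in Hilbert--Schmidt norm, so $\tr\bA^2\sim\sum_js_j^2\sim V\lambda^{-\alpha}$. The risk is therefore $\{1+o(1)\}\rho_N(\lambda,1)$ uniformly on this range, which contains the minimizer of $\rho_N(\cdot,1)$.

For the whole-data fit, the squared bias increases with $\lambda$ and the variance decreases. Outside the range the risk is thus at least $cN^{-3/5}$. This is of larger order than $r_N$, because $\beta>2/3$.
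\end{proof}

We next compare a subset with its grid. Give $\mathbb C^n$ the inner product $\langle b,b'\rangle_n=n^{-1}\sum_ib_i\bar b_i'$. For a matched pair $(k,z)$, let $\Phi_k,\Phi_z:\HH_\kappa\to\mathbb C^n$ evaluate a function on $S_k$ and on $z+\mathcal G_N$, in matched order. To cover Theorem~\ref{thm4}, from now on set $\kappa=|\lambda|+Zn^{-1/\alpha}$ for lattice partitions. Fix $\vartheta\in(0,1]$ with $\vartheta<\nu-p/2$, and put
\[
h=\kappa^{1/a},\qquad \eta=(\delta/h)^\vartheta .
\]
Under A3, $h\ge cn^{-1/p}$ and $\eta\to0$.

\begin{lem}\label{lemA2}
Under A1 and A3, $\|\Phi_k-\Phi_z\|\le C\eta$.
\end{lem}
\begin{proof}
Suppose that $n$ points $z_i$ are matched to $z+\mathcal G_N$ within distance $h$. Every ball of radius $h$ then contains at most $Cnh^p$ points of their periodic extension. Let $u$ have frequencies $|j|\le R$, where $R\ge1/h$. Then $u=u*\varphi_R$ on $\RR^p$, where $\varphi_R=R^p\varphi(R\,\cdot)$ and $\varphi$ is a Schwartz function whose Fourier transform is one on the unit ball. By the Cauchy--Schwarz inequality, $|u|^2\le C|u|^2*|\varphi_R|$. Since $|\varphi_R(x)|\le CR^p(1+|x|/h)^{-p-1}$, summing over the points gives
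\[
n^{-1}\sum_i|u(z_i)|^2\le C(Rh)^p\|u\|_2^2 .
\]
Apply this to $u$, and also to $\nabla u$ along the segments that join matched points. The result is
\[
\|(\Phi_k-\Phi_z)u\|_n\le C(Rh)^{p/2}\min(1,R\delta)\|u\|_2 .
\]
Now split a general $u$ into dyadic frequency bands with upper limits $R=2^l/h$, $l\ge0$. The $l$th piece has $L^2$ norm at most $C2^{-l\nu}\|u\|_\kappa$. Hence
$\|\Phi_k-\Phi_z\|\le C\sum_{l\ge0}2^{l(p/2-\nu)}(2^l\delta/h)^\vartheta\le C\eta$.
\end{proof}

In each class $j+\Gamma_N$, choose $j^*$ with the largest eigenvalue. The class is $cn^{1/p}$-separated and contains a point of norm at most $Cn^{1/p}$. Therefore
\begin{equation}\label{class}
\mu_{j^*}\ge cn^{-1/\alpha},\qquad D_j-\mu_{j^*}\le Cn^{-1/\alpha}\le C\kappa .
\end{equation}
For $\lambda\ge0$ it follows that
\begin{equation}\label{coerc}
\lambda+D_j\ge c(\mu_{j^*}+\kappa)\quad\text{for all }j .
\end{equation}
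Whenever \eqref{coerc} holds, $0<g_j\le Cs_j$.

\begin{lem}\label{lemA3}
Assume A1--A3 and \eqref{coerc}, and put $u^\circ=\sum_j(g_j-1)\theta_je_j$. On $\mathcal E_N$, if the partition is $\delta$-regular, then all local fits exist and

(a) $\bar\bA$ has spectral norm at most $C$;

(b) $\|u^\circ\|_\kappa\le C\kappa$ and $\|\EE\bar f-f_0-u^\circ\|_\kappa\le C\eta\kappa$;

(c) $\tr(\bar\bA^T\bar\bA)=\sum_jg_j^2+o(\kappa^{-\alpha})$.
\end{lem}
\begin{proof}
For an evaluation map $\Phi$, consider the following equations in $(u,b)\in\HH_\kappa\times\mathbb C^n$:
\begin{equation}\label{system}
\kappa\langle u,v\rangle_\HH-\langle b,\Phi v\rangle_n=\sum_j\ell_j\bar v_j\quad\text{for all }v\in\HH,\qquad \Phi u+\frac\lambda\kappa b=y .
\end{equation}
We measure $\ell$ in the dual norm $\|\ell\|^2=\sum_js_j|\ell_j|^2$. When $\ell=0$, the equations say that $u$ is the local fit to $y$. When $y=0$ and $\ell_j=-\kappa\theta_j/\mu_j$, they say that $u$ is the bias of the local fit. In that case $\|\ell\|\le B\kappa$.

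We first show that for $\Phi=\Phi_z$ there is a unique solution, and that
\begin{equation}\label{stable}
\|u\|_\kappa+\|b\|_n\le C(\|\ell\|+\|y\|_n).
\end{equation}
By translation, take $z=0$. The vectors $\Phi_ze_j$, one for each class, are an orthonormal basis of $\mathbb C^n$, so \eqref{system} separates over classes. Fix a class, and let $b$ and $y$ now denote the corresponding coordinates. The equations are $\kappa u_j/\mu_j-b=\ell_j$ and $\sum u_j+\lambda b/\kappa=y$, with sums over the class. Write $D=\sum\mu_j$, and let $\sum'$ omit $j^*$. The solution is
\[
b=\frac{\kappa y-\sum\mu_j\ell_j}{\lambda+D},\qquad u_j=\frac{\mu_j}\kappa(b+\ell_j).
\]
In particular,
\[
u_{j^*}=\frac{\mu_{j^*}}{\kappa}\cdot\frac{\kappa y-\sum'\mu_j\ell_j+(\lambda+\sum'\mu_j)\ell_{j^*}}{\lambda+D}.
\]
Let $A^2=|y|^2+\sum s_j|\ell_j|^2$. By \eqref{class}, $\mu_j\le C\kappa s_j$ for $j\ne j^*$, $\sum s_j\le C$, and $|\sum'\mu_j\ell_j|\le C\kappa A$. With \eqref{coerc}, the formulas give $|b|\le CA$ and $|u_j|\le Cs_j(A+|\ell_j|)$ for every $j$ in the class. So $|b|^2+\sum|u_j|^2/s_j\le CA^2$. Summing over classes proves \eqref{stable}.

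By Lemma~\ref{lemA2}, replacing $\Phi_z$ with $\Phi_k$ changes the operator in \eqref{system} by $O(\eta)$ in norm. A Neumann series shows that the new operator is invertible and that the two inverses differ by $O(\eta)$. In particular, the fitting maps $T_k,T_z:\mathbb C^n\to\HH_\kappa$ satisfy $\|T_k\|\le C$ and $\|T_k-T_z\|\le C\eta$. Part (a) follows from
\[
\|\bar f\|_N\le C\|\bar f\|_\kappa\le\frac Cm\sum_k\|\mathbf y_k\|_n\le C\Big(\frac1N\sum_i|y_i|^2\Big)^{1/2}.
\]

The explicit solution also gives
\begin{equation}\label{Tz}
T_z\Phi_ze_j=\sum_{q\in\Gamma_N}g_{j+q}\,e_{-q}(z)\,e_{j+q}.
\end{equation}
Hence the bias on the grid, averaged over $z$, is $u^\circ$. Each grid bias has $\HH_\kappa$ norm at most $C\kappa$, and differs from the bias of the matched subset by at most $C\eta\kappa$. Averaging over $(k,z)$ proves (b).

The subsets are disjoint, so their errors are independent, and
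\[
\tr(\bar\bA^T\bar\bA)=\frac N{mn}\cdot\frac1m\sum_k\|\widehat\Sigma^{1/2}T_k\|_{\rm HS}^2 .
\]
Here $\|\widehat\Sigma^{1/2}(T_k-T_z)\|_{\rm HS}^2\le C\eta^2\tr\widehat\Sigma=o(\kappa^{-\alpha})$. By \eqref{Tz}, $\|\Sigma^{1/2}T_z\|_{\rm HS}^2=\sum_jg_j^2$ and $\|T_z\|_{\rm HS}^2=\sum_jg_j^2/s_j\le C\kappa^{-\alpha}$. Since $\|\Delta\|\to0$, part (c) follows.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm1}}]
By Lemmas~\ref{lemA1} and~\ref{lemA3}, it is enough to prove the deterministic limits
\begin{equation}\label{limits}
\kappa^{-2}\sum_j(1-g_j)^2|\theta_j|^2\to B^2,\qquad \kappa^\alpha\sum_jg_j^2\to V/E(t).
\end{equation}
By \eqref{class}, $0\le\mu_j(1-g_j)\le C\kappa$ for all $j$. Indeed, it is at most $\lambda+D_j-\mu_j$ when $j=j^*$, and at most $\mu_j$ otherwise. For fixed $j$, A1 and the convergence of the lattices give $n^{1/\alpha}(D_j-\mu_j)\to Z$, so $\mu_j(1-g_j)/\kappa\to1$. Dominated convergence and A2 give the first limit.

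For the second limit, write $\kappa^\alpha\sum_jg_j^2=\int g_{\lfloor u/h\rfloor}^2\,du$, with coordinatewise rounding. Since $g_j\le Cs_j$, the integrand is at most $C(1+|u|^a)^{-2}$. Fix $u\neq0$ and let $j=\lfloor u/h\rfloor$. If $t<\infty$, then $n^{-1/p}j\to w=(t+Z)^{-1/a}u$, and $g_j\to g(w;t)$ whenever $w\notin\Gamma$. If $t=\infty$, then $|j|=o(n^{1/p})$, so $D_j-\mu_j=o(\kappa)$ and $g_j\to(1+|u|^a)^{-1}$. In both cases the integral tends to $V/E(t)$.

The last assertion of the theorem now follows from Lemma~\ref{lem1}.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem2}}]
(a) Continuity follows from the dominated convergence argument just given, applied to $g((t+Z)^{-1/a}u;t)$. The translates of $g(\cdot;0)$ by $\Gamma$ sum to one, so $\int g(w;0)^2dw\le\int g(w;0)\,dw=1$. Thus $E(0)\ge VZ^{-\alpha}$. As $\nu\to\infty$, $V\to V_0$, and $Z^{-1/a}$ tends to the length $l$ of a shortest nonzero vector of $\Gamma$. Finally $V_0l^p=2^p\mathrm{dens}(\Gamma)$.

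(b) Let $D(w)=\sum_q|w+q|^{-a}$ and $Z(w)=\sum_{q\ne0}|w+q|^{-a}$, so that $Z(0)=Z$. On $[-1/2,1/2]$, the function $Z(w)$ is even and strictly convex. Reducing $w$ modulo one to this interval can only decrease $Z(w)=D(w)-|w|^{-a}$. Hence $Z(w)\ge Z$ everywhere.

Put $\psi(w)=w^a\{Z(w)-Z\}$ and $r=(t+Z)^{-1/a}$. Then
\[
\frac V{E(t)}=2\int_0^\infty\frac{du}{\{1+u^a+\psi(ru)\}^2},\qquad
\frac{d}{dr}\frac V{E(t)}=-\frac4{r^2}\int_0^\infty w\psi'(w)g(w;t)^3\,dw .
\]
The differentiation is justified because the first integrand is continuously differentiable across the poles of $\psi$, and the second is $O(w^{1-2a})$ at infinity. Since $w\psi'(w)\ge w^{a+1}Z'(w)$, the interval $(0,1/2)$ contributes positively to the last integral. For $w>1/2$ we have $Z'>D'$, so the interval $(k-\frac12,k+\frac12)$ contributes at least
\[
\int_{k-1/2}^{k+1/2}w^{1-2a}\frac{D'(w)}{\{t+D(w)\}^3}\,dw .
\]
The fraction is odd about $k$ and positive to the left of $k$, while $w^{1-2a}$ decreases. This contribution is therefore positive too. So $E$ increases strictly with $r$, and hence decreases strictly with $t$.
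\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem3}}]
The right side is convex in $\gamma_j\in[0,1]$, because $M_*\mu_j/\tau\ge1$. It therefore suffices to treat one subset $S$ with penalty $\lambda$. Put $s=|S|\lambda$ and $\be_l=(e_l(x_i))_{i\in S}$. The kernel matrix $\bK=\sum_l\mu_l\be_l\be_l^*$ is positive definite, and
\begin{equation}\label{gamma}
\gamma_l=\mu_l\be_l^*(\bK+s\bI)^{-1}\be_l .
\end{equation}
Define $\tilde\bK$ and $\tilde\gamma_l$ in the same way from $\tilde\mu$. The matrix $\mathbf C=s\bI+\sum_{l\notin\WW}\mu_l\be_l\be_l^*$ is the same for both kernels, and $\tilde\bK\preceq\bK$. Hence
\begin{equation}\label{flatten}
\sum_{w\in\WW}\gamma_w=|S|-\tr\{\mathbf C(\bK+s\bI)^{-1}\}\ge|S|-\tr\{\mathbf C(\tilde\bK+s\bI)^{-1}\}=\sum_{w\in\WW}\tilde\gamma_w .
\end{equation}
Let $\xi=\mu_j(\bK+s\bI)^{-1}\be_j$. Then $\be_j^*\xi=\gamma_j$ and $\xi^*(\bK+s\bI)\xi=\mu_j\gamma_j$, so
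\begin{equation}\label{energy}
s\,\xi^*\xi+\sum_{q\ne0}\mu_{j+q}|\be_{j+q}^*\xi|^2=\mu_j\gamma_j(1-\gamma_j).
\end{equation}
For $w\in\WW$, let $\xi^w$ have entries $e_{w-j}(x_i)\xi_i$. It has the same length as $\xi$, and $\be_{w+q}^*\xi^w=\be_{j+q}^*\xi$. The Cauchy--Schwarz inequality gives
\[
\tilde\gamma_w\ge\frac{\tau|\be_w^*\xi^w|^2}{(\xi^w)^*(\tilde\bK+s\bI)\xi^w}
=\frac{\tau\gamma_j^2}{\tau\gamma_j^2+s\,\xi^*\xi+\sum_{q\ne0}\tilde\mu_{w+q}|\be_{j+q}^*\xi|^2}.
\]
By \eqref{energy} and the hypothesis, the denominators have average at most $\tau\gamma_j^2+M_*\mu_j\gamma_j(1-\gamma_j)$. Jensen's inequality and \eqref{flatten} finish the proof.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm2}}]
\emph{Step 1: reduction.} Suppose that a constant $E'$ has the following property. For each fixed $j$, as $\kappa\to0$, uniformly over designs and estimators \eqref{general},
\begin{equation}\label{tradeoff}
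\mu_j(1-\gamma_j)\le\kappa\quad\Longrightarrow\quad\sum_l\gamma_l^2\ge\{1-o(1)\}\frac V{E'}\kappa^{-\alpha}.
\end{equation}
We show that then $\inf\bar R^{\rm av}\ge\{(E')^{-\beta}-o_\Pb(1)\}r_N$.

Let $P$ map $f\in\HH$ to the estimator computed from the responses $f(x_i)$. It is a convex combination of the operators $\Phi_k^*(\Phi_k\Phi_k^*+\lambda_k)^{-1}\Phi_k$, with adjoints taken in $\HH$. So $P$ is self-adjoint on $\HH$ and $0\preceq P\preceq I$. Its diagonal in the orthonormal basis $\mu_l^{1/2}e_l$ is $(\gamma_l)$. The operators $P$ and $\bar\bA$ are products of the same two maps, fitting and evaluation, in opposite orders. Therefore
\begin{equation}\label{varlow}
\tr(\bar\bA^T\bar\bA)\ge\tr(\bar\bA^2)=\tr(P^2)\ge\sum_l\gamma_l^2 .
\end{equation}

The squared bias, averaged over translates, is $\sum_j|\theta_j|^2\|(I-P)e_j\|_N^2$. The functional $u\mapsto\langle u,e_j\rangle_N-\langle u,e_j\rangle_2$ on $\HH$ has mean squared norm at most $K(0,0)/N$. Also $\|(I-P)e_j\|_\HH\le\mu_j^{-1/2}$. For fixed $j$, uniformly over estimators, it follows that
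\[
\|(I-P)e_j\|_N\ge|\langle(I-P)e_j,e_j\rangle_N|\ge1-\gamma_j-O_\Pb(N^{-1/2}).
\]
Given $\epsilon\in(0,1)$, choose a finite set $J$ with $\sum_{j\in J}|\theta_j|^2/\mu_j^2>(1-\epsilon)B^2$. For each estimator put $\kappa=\max\{N^{-1/2},\min_{j\in J}\mu_j(1-\gamma_j)\}$. Its averaged squared bias is at least $(1-\epsilon)B^2\kappa^2-O_\Pb(1/N)$. If $\kappa\ge1/\log N$, this is of larger order than $r_N$. Otherwise \eqref{tradeoff} and \eqref{varlow} give
\[
\bar R^{\rm av}\ge(1-\epsilon)\rho_N(\kappa,E')-O_\Pb(1/N)\ge(1-\epsilon)(E')^{-\beta}r_N-O_\Pb(1/N).
\]
Since $Nr_N\to\infty$ and $\epsilon$ is arbitrary, the claim follows.

\emph{Step 2: part (a).} Letting $|q|\to\infty$ in \eqref{Ebar} shows that $M\ge1$. For $|w|\le1$ we have $|q|\le2\max(1,|q+w|)$, so $M\le2^a$. The stated bounds on $\bar E$ follow, using $V\le V_0$ and the fact that $\alpha^\alpha(2-\alpha)^{2-\alpha}$ is at least $1$ and tends to $4$ as $\alpha\to0$.

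Apply Lemma~\ref{lem3} with $\WW=\{w\in\ZZ^p:|w|\le\Omega\}$ and $\Omega\to\infty$. Then $|\WW|\sim V_0\Omega^p$, $\tau\sim\Omega^{-a}$, and $\tilde\mu_l\sim\max(\Omega,|l|)^{-a}$ uniformly in $l$. We may take $M_*=M+o(1)$. To see this, consider the ratio $|\WW|^{-1}\sum_w\tilde\mu_{w+q}/\mu_{j+q}$ along any sequence with $q/\Omega\to q_0\in\RR^p\cup\{\infty\}$. It tends to $0$ if $q_0=0$, and to $1$ if $q_0=\infty$. Otherwise it is a Riemann sum, whose limit is the expression maximized in \eqref{Ebar}, evaluated at $q_0$.

Choose $\Omega$ so that $M\kappa\Omega^a=x$, where $x=\alpha/(2-\alpha)$. If $\mu_j(1-\gamma_j)\le\kappa$, then $\gamma_j\to1$, and Lemma~\ref{lem3} gives
\[
\sum_l\gamma_l^2\ge\frac1{|\WW|}\Big(\sum_{w\in\WW}\gamma_w\Big)^2
\ge\{1-o(1)\}\frac{V_0\,x^\alpha}{(M\kappa)^\alpha(1+x)^2}
=\{1-o(1)\}\frac V{\bar E}\kappa^{-\alpha}.
\]
This is \eqref{tradeoff} with $E'=\bar E$. Step 1 and Lemma~\ref{lem1} prove (a).

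\emph{Step 3: part (b).} Attainment follows from Theorem~\ref{thm1} and Section~\ref{sec:ex}. It remains to prove \eqref{tradeoff} with $V/E'=2\pi/(3\sqrt3)$. Now $\|u\|_\HH^2=\int\{\phi^2|u|^2+|u'|^2/(4\pi^2)\}$, which does not increase when $u$ is replaced by $|u|$. We prove two facts for one subset $S$ with $s=|S|\lambda>0$. Both extend to $s=0$ by continuity, and then to convex combinations.

First, $I-P=(I+\lambda^{-1}\Phi^*\Phi)^{-1}$, and so
\[
\kappa_j:=\mu_j(1-\gamma_j)=\sup_{u\ne0}\frac{|\langle u,e_j\rangle_2|^2}{\|u\|_\HH^2+s^{-1}\sum_{i\in S}|u(x_i)|^2}.
\]
Replacing $u$ by $|u|$ shows that $\kappa_j\le\kappa_0$. We may therefore assume $j\ne0$ in \eqref{tradeoff}. Its hypothesis then yields
\begin{equation}\label{second}
\gamma_0-\gamma_j=(\phi^2+j^2)\kappa_j-\phi^2\kappa_0\le j^2\kappa .
\end{equation}

Second, $G=\sum_l\gamma_le_l$ is nonnegative and convex on $[0,1]$. To see this, let $W_i=\sum_{l\in S}b_lK(x_l,\cdot)$ be the fit to the $i$th unit vector. Replacing $W_i$ by $|W_i|$ does not increase the criterion in \eqref{ave}, so $W_i\ge0$ by uniqueness. For $l\ne i$ we have $sb_l=-W_i(x_l)\le0$. In the sense of distributions, $W_i''/(4\pi^2)=\phi^2W_i-\sum_lb_l\delta_{x_l}$, which is nonnegative away from $x_i$. Comparing Fourier coefficients gives $G(z)=\sum_{i\in S}W_i(x_i+z)$, and the second fact follows.

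The function $G$ is also continuous and even. As in P\'olya's criterion, it is therefore a mixture of triangles:
\[
G=\int U_w\,dQ(w),\qquad U_w(z)=w^{-1}(1-|z|/w)_+\quad(|z|\le\tfrac12,\ 0<w\le\tfrac12),\qquad U_1\equiv1 .
\]
Here $Q$ is a nonnegative measure on $(0,\frac12]\cup\{1\}$, and $\gamma_l=\int\sinc^2(lw)\,dQ(w)$. Its mass $\gamma_0$ lies in $[\gamma_j,1]$, and so tends to one.

Put $w_0=(3\kappa)^{1/2}/\pi$ and $r(w)=\min(w/w_0,3)$. Uniformly in $w$, we have $1-\sinc^2(jw)\ge\{1-o(1)\}j^2\kappa\,r(w)^2$. By \eqref{second}, $\int r^2dQ\le1+o(1)$, and hence $\int r\,dQ\le1+o(1)$. For $w\le1/2$, the density $U_w$ has first absolute moment $w/3$. Thus $\langle U_w,U_{w_0}\rangle_2\ge\{1-r(w)/3\}/w_0$, and this holds trivially for $w=1$. Integrating gives $\langle G,U_{w_0}\rangle_2\ge\{2/3-o(1)\}/w_0$. Since $\|U_{w_0}\|_2^2=2/(3w_0)$, the Cauchy--Schwarz inequality gives
\[
\sum_l\gamma_l^2=\|G\|_2^2\ge\frac{2/3-o(1)}{w_0}=\{1-o(1)\}\frac{2\pi}{3\sqrt3}\,\kappa^{-1/2}.\qedhere
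\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm3}}]
Condition on covariates for which $\mathcal E_N$ holds and all round-robin partitions are $\delta$-regular. Every sequence of candidates in $\mathcal C_N$ satisfies A3. It also has a subsequence along which $\lambda n^a$ converges in $[0,\infty]$. The proof of Theorem~\ref{thm1} is deterministic on this event, and $E$ is continuous. Therefore
\[
\bar R=\{1+o(1)\}\rho_N(\kappa,E(\lambda n^a))\quad\text{uniformly on }\mathcal C_N .
\]
In particular, $N\bar R\ge cN^{1-\beta}$ for every candidate.

Since $\bK\succeq\mu_l\be_l\be_l^*$, formula \eqref{gamma} gives $\gamma_l\le\mu_l/(\mu_l+\lambda)$ for each subset. So $\tr\bA_{kk}=\sum_l\gamma_l\le\min(n,C\lambda^{-\alpha})\le C\kappa^{-\alpha}$. Thus $d=N^{-1}\tr\bar\bA=(Nm)^{-1}\sum_k\tr\bA_{kk}$ is $O(N^{-3/5})$.

Let $\mathbf b=(\bI-\bar\bA)(f_0(x_i))_{i\le N}$. Then
\begin{align*}
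N(\bar L-\bar R)&=-2\mathbf b^T\bar\bA\beps+\{\beps^T\bar\bA^T\bar\bA\beps-\sigma^2\tr(\bar\bA^T\bar\bA)\},\\
\sum_i\{y_i-\bar f(x_i)\}^2&=\beps^T\beps+N\bar L-2\sigma^2Nd+2\mathbf b^T\beps-2\{\beps^T\bar\bA\beps-\sigma^2Nd\}.
\end{align*}
The two linear terms and the two terms in braces on the right are centered Gaussian polynomials of degree at most two. By Lemma~\ref{lemA3}(a), each has variance at most $CN\bar R$. Such a polynomial exceeds $x$ standard deviations in absolute value with probability at most $2e^{-cx}$. There are at most $N(N+1)$ candidates. With probability tending to one, all these terms are therefore at most $C(N\bar R)^{1/2}\log N=o(N\bar R)$.

It follows that $\bar L=\{1+o_\Pb(1)\}\bar R$ uniformly. Expanding $(1-d)^{-2}$ gives, also uniformly,
\[
\dGCV-\frac1N\beps^T\beps=\{1+o_\Pb(1)\}\bar R+2d\Big(\frac1N\beps^T\beps-\sigma^2\Big)+O_\Pb(d^2).
\]
The last two terms are $o_\Pb(1/N)$, which proves \eqref{profile}.

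The pair $(\lfloor N/n^*\rfloor,0)$ belongs to $\mathcal C_N$. So the values $\widehat\kappa$ and $\widehat t$ of $\kappa$ and $\lambda n^a$ at the minimizer satisfy
\[
E(\widehat t)^{-\beta}r_N\le\rho_N(\widehat\kappa,E(\widehat t))\le\{1+o_\Pb(1)\}E(0)^{-\beta}r_N .
\]
By Lemma~\ref{lem2}(b), $\widehat t\to0$ in probability, and then $\widehat\kappa/\kappa^*\to1$ in probability. With Lemma~\ref{lem1}, the three assertions follow.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm4}}]
Here $\lambda=-Zn^{-a}$, and the scale used in the Appendix is $\kappa=2Zn^{-a}$. Take $Z(w)$ as in the proof of Lemma~\ref{lem2}. For $|j|\le n/2$,
\[
0\le\lambda+D_j-\mu_j=n^{-a}\{Z(j/n)-Z\}\le Cn^{-a-2}j^2 ,
\]
because $Z(w)$ is even, smooth and convex on $[-1/2,1/2]$. Hence $\lambda+D_j\ge\mu_{j^*}$ for all $j$. This gives $0<g_j\le1$, and with \eqref{class} it gives \eqref{coerc}. It also follows that $1-g_j\le C|j/n|^{a+2}$ for all $j$, so $\|u^\circ\|_2^2\le Cn^{-2a-4}$. The function $u^\circ$ is not random, so Markov's inequality gives $\|u^\circ\|_N^2=O_\Pb(n^{-2a-4})$.

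Apply Lemma~\ref{lemA3} with $\vartheta=1$, which is allowed because $\nu\ge2$. Then $\eta\kappa\le C\delta n^{1-a}=o(N^{-1/2})$ and $\tr(\bar\bA^T\bar\bA)\le C\kappa^{-\alpha}\le Cn$. Therefore $\bar R=O_\Pb(n^{-2a-4}+n/N)$, which is the stated rate.
\end{proof}

\end{document}
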